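# Causal bootstrap without the normal approximation: heavy tails and fourth-order validity in stratified randomized experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based confidence intervals for the average treatment effect rest on central limit theorems, which can fail for heavy-tailed outcomes. Fisher's randomization interval, a causal bootstrap that imputes a constant effect, needs no limit theorem, but its guarantee assumes that the effect really is constant. We bound its coverage under heterogeneous effects in every stratified design with equal allocation. The bounds use a Cramér-type condition and no moment condition.

First, however heavy the tails, the coverage error is at most a multiple of $\eta^2+n^{-2}$, where $\eta^2$ is the variance of the effects relative to that of the outcomes. In paired experiments with diffuse heterogeneity, we identify the leading term, whose sign is the slope of the limiting density at the critical value. Second, if no unit carries more than a small fixed share of the variance, undercoverage is $O(n^{-2})$ uniformly over all patterns of individual effects. There is no undercoverage at all unless $0<\eta\le C/n$. Third, the rate $n^{-2}$ is sharp. The results extend to the paired bootstrap of Yu, Zhu and Liu and supply the heavy-tailed comparison with the normal approximation that they left open.

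## 1 Introduction

Randomization supports two kinds of inference. Fisher's test is exact in finite samples, but only for a hypothesis that fixes every individual effect. Neyman's interval allows the effects to vary, but relies on a normal approximation. Suitable versions of Fisher's test are asymptotically valid for the average effect as well (Ding, 2017; Fogarty, 2020; Wu and Ding, 2021; Cohen and Fogarty, 2022). Those results are first-order and again rely on asymptotic normality.

The causal bootstrap aims at higher accuracy. Imbens and Menzel (2021) impute the co-monotonic coupling, which attains the variance bound of Aronow, Green and Lee (2014), and obtain refinements when that coupling is the true one. Yu, Zhu and Liu (2024) extend the method to stratified experiments. They report an error of $o(n^{-1/2})$ for bounded, nearly co-monotonic outcomes, and regard some assumption of this kind as essential. For paired experiments they impute a constant effect. Their expansion does not separate this bootstrap from the normal approximation, although their heavy-tailed simulations do, and they leave the explanation open.

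Our first contribution is a coverage bound for constant-effect imputation that does not use asymptotic normality. It applies when a few units dominate the variance, and in particular to outcomes with infinite variance.

Our second contribution removes all restrictions on the effects. When the largest leverage is below a constant, the two-sided interval undercovers by $O(n^{-2})$ at most. The conservativeness of design-based inference need not be assumed away, because it dominates almost every higher-order term. What survives is an arithmetic effect: very small heterogeneity can move the relevant statistic onto a lattice. We show that this does occur, so the rate is exact. The interval is the ordinary one, with no studentization, margin or added noise.

Our third contribution transfers the bounds to the interval of Yu, Zhu and Liu (2024) and compares it with the normal approximation.

Several earlier results are close to ours. Hall (1988) obtained coverage error $O(n^{-2})$ for symmetric bootstrap intervals, and Fogarty (2021) obtained higher-order accuracy for prepivoted permutation tests. Both assume independent sampling and higher moments. Cavaliere, Georgiev and Taylor (2013) study the wild bootstrap for independent observations with infinite variance. In the design-based setting, Chen, Kiesel and Woody (2026) derive limit laws and coverage bounds for the Wald interval when a few units dominate. Sudijono, Dobriban and Tchetgen Tchetgen (2026) study Fisher's test under the weak null, including for binary outcomes. Imbens and Menzel (2021) note that first-order conservativeness dominates at any fixed coupling other than the least favorable one. The difficulty addressed here is uniformity as the conservativeness vanishes. Our Fourier analysis of signed sums follows the tradition of Albers, Bickel and van Zwet (1976).

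Section 2 sets out the design and the interval. Section 3 treats heavy tails, Section 4 arbitrary effects, and Section 5 paired experiments. Section 6 concludes. All proofs are in the Supplementary Material that follows.

## 2 Stratified Randomized Experiments

There are $n$ units with fixed potential outcomes $Y_i(1),Y_i(0)$ and effects $\tau_i=Y_i(1)-Y_i(0)$, whose average is $\tau$. They form $M$ strata of arbitrary even sizes $n_{[m]}$, with average effects $\tau_{[m]}$. Half of each stratum is treated, uniformly at random and independently across strata. This includes paired experiments and balanced complete randomization.

Let $Z_i$ be the treatment indicator, $s_i=2Z_i-1$, and $Y_i$ the observed outcome. The weighted difference in means is $\hat\tau=(2/n)\,s\cdot Y$. We assume $\sigma^2=n\operatorname{var}(\hat\tau)>0$. Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha/2)$. The interval is built as follows.

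**1. Imputation.** For a candidate value $\Delta$, fill in the missing outcomes as if every effect were $\Delta$.

**2. Resampling.** Draw $s^*$ from the design and recompute the estimator as $\hat\tau^*$. Let $p_+(\Delta)=\mathrm{pr}^*(\hat\tau^*\ge\hat\tau)$ and $p_-(\Delta)=\mathrm{pr}^*(\hat\tau^*\le\hat\tau)$, where $\mathrm{pr}^*$ averages over all reassignments.

**3. Inversion.** Report $\mathcal C=\{\Delta:p_+(\Delta)>\alpha/2,\ p_-(\Delta)>\alpha/2\}$.

The two p-values are monotone in $\Delta$, so $\mathcal C$ is an interval. To describe its coverage, define for $i\in[m]$
$$
y_i=\frac{Y_i(1)+Y_i(0)-\bar Y_{[m]}(1)-\bar Y_{[m]}(0)}{\sigma\sqrt n},\qquad w_i=\frac{\tau_i-\tau}{\sigma\sqrt n},\qquad u_i=s_iw_i .
$$
In strata of size two, replace $\tau_i$ by $\tau_{[m]}$ in $w_i$. Up to constants within strata, $Y-\tau Z$ equals $(\sigma\sqrt n/2)(y+u)$. Also $s\cdot u=0$. Therefore
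$$
S:=\sqrt n(\hat\tau-\tau)/\sigma=s\cdot y,\qquad p_\pm(\tau)=\mathrm{pr}^*\{s^*\cdot(y+u)\ge\pm S\}.\tag{1}
$$
Define the *leverage* and the *relative heterogeneity* by
$$
L=\max_i|y_i|,\qquad \eta^2=2\sum_iw_i^2 .
$$
In paired experiments, $\eta^2$ is $(M-1)/M$ times the relative bias of the Neyman-type variance estimator.

For two units $e=\{i,j\}$ in stratum $m$, with $i<j$, write $a_e=a_i-a_j$ and $\pi_e=1/(n_{[m]}-1)$. Summing over all such $e$, put
$$
\|a\|^2=\operatorname{var}(s\cdot a)=\sum_e\pi_ea_e^2,\qquad \Psi_a(t)=\sum_e\pi_e\sin^2(ta_e).
$$
Thus $\|y\|=1$.

**Condition 1.** For some $\kappa\in(0,1]$ and $N>0$, $\ \Psi_y(t)\ge\kappa\min(t,N)-1$ for $0\le t\le N^2$.

This is a finite-population Cramér condition, and $N$ measures how far the outcomes are from a lattice. It involves only the sums $Y_i(1)+Y_i(0)$. Every population satisfies it with $\kappa=1$ and $N^2=\pi/(4L)$, because $\Psi_y(t)\ge4t^2/\pi^2\ge t-1$ in that range. Continuous outcomes typically allow $N=n$.

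**Proposition 1.** *Suppose $\{Y_i(1)+Y_i(0)\}/2=\mu_{[m]}+\xi_i$, where the $\xi_i$ are i.i.d. with $\limsup_{t\to\infty}|Ee^{\mathrm it\xi}|<1$. Suppose $\xi$ is attracted to a stable law of index $\beta\in(1,2]$, with norming constants $a_n$. For each $\varepsilon>0$ there is $\kappa>0$ such that, for large $n$ and with probability at least $1-\varepsilon$, Condition 1 holds with $N=n$ and $\kappa a_n\le\sigma\sqrt n\le a_n/\kappa$. If $\beta=2$, then also $L=o_P(1)$.*

The case $\beta=2$ includes every finite-variance law that meets the Cramér requirement. The random model only illustrates Condition 1. All coverage probabilities below are over the assignment alone.

## 3 Causal Bootstrap with Heavy-tailed Outcomes

We first place no restriction on the leverage.

**Theorem 1 (Arbitrary leverage).**

*(i) There is $C=C(\alpha,\kappa)$ such that every experiment satisfying Condition 1 has*
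$$
|\mathrm{pr}(\tau\notin\mathcal C)-\alpha|\le C(\eta^2+N^{-2}).
$$

*(ii) Consider paired experiments satisfying Condition 1 with fixed $\kappa$. Suppose $\eta\to0$, $N\eta\to\infty$, $\max_i|w_i|=o(\eta)$, and $S$ converges in law. The limit has a smooth positive density $f$. If $x_\alpha$ is its upper $\alpha/2$ point, then*
$$
\mathrm{pr}(\tau\notin\mathcal C)=\alpha+f'(x_\alpha)\,\eta^2+o(\eta^2).
$$

For example, take $\beta<2$ in Proposition 1 and effects with bounded variance. The coverage error is then $O_P(n/a_n^2)$, which is $O_P(n^{1-2/\beta})$ for Pareto tails. The interval is asymptotically exact although $\hat\tau$ is not asymptotically normal.

Part (ii) shows that heterogeneity is not always conservative. For a normal limit, $f'(x_\alpha)<0$. But suppose five equal pairs carry nearly all the variance and $\alpha=0.05$. The limit then has a top bump of mass $1/32$, and $x_\alpha$ lies on its left flank. Hence $f'(x_\alpha)>0$, and the interval undercovers by a multiple of $\eta^2$. A guarantee for arbitrary effects therefore needs some bound on the leverage.

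## 4 Fourth-order Validity under Arbitrary Effects

A constant bound on the leverage is enough.

**Theorem 2 (Arbitrary effects).** *There are $L_0,c,C>0$, depending only on $\alpha$ and $\kappa$, such that every experiment satisfying Condition 1 and $L\le L_0$ has*
$$
\mathrm{pr}(\tau\notin\mathcal C)\le\alpha-c\min(\eta^2,1)+CN^{-2}.
$$

The effects may be unbounded and may depend on $y$ in any way. The leverage need not tend to zero, so the theorem covers some sequences with no central limit theorem.

In Proposition 1 with $\beta=2$, the undercoverage is $O_P(n^{-2})$, even after maximizing over all effects with the sums $Y_i(1)+Y_i(0)$ held fixed. For lattice outcomes the theorem gives $O(L)$.

The theorem also gives exact finite-sample validity whenever $\min(\eta,1)\ge(C/c)^{1/2}/N$. Validity at $\eta=0$ is classical. So when $N=n$ is large, the interval can undercover only if the effects vary, but with a standard deviation at most of order $1/n$ times that of the outcomes. That window cannot be closed.

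**Theorem 3 (Sharpness).** *There are $\kappa,c>0$ and paired experiments with $n\to\infty$ and $L=O(n^{-1/2})$ that satisfy Condition 1 with $N=n$ and have $\mathrm{pr}(\tau\notin\mathcal C)\ge\alpha+cn^{-2}$.*

The exponent has a simple source. Heterogeneity raises the bootstrap critical value by order $\eta^2$. It also adds a random term of order $\eta/\sqrt n$, whose smooth contribution cancels to first order between the two tails. That random term can move the statistic onto a lattice with span of order $\eta/n$. The worst case balances $\eta/n$ against $\eta^2$.

## 5 Comparison with the Normal Approximation in Paired Experiments

Let $\hat\tau_{[m]}$ be the observed difference in pair $m$, and let $\hat\sigma^2_{\rm pair}=2\sum_m(\hat\tau_{[m]}-\hat\tau)^2/(M-1)$. Yu, Zhu and Liu (2024) impute once, at $\Delta=\hat\tau$, and bootstrap $\sqrt n(\hat\tau-\tau)/\hat\sigma_{\rm pair}$. Call their interval $\mathcal C_{\rm pair}$, again with exact bootstrap quantiles.

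**Theorem 4.** *In paired experiments, Theorems 1(i) and 2 hold for $\mathcal C_{\rm pair}$ with $N^{-2}$ replaced by $N^{-2}+L^2/M$. Theorem 1(ii) holds for $\mathcal C_{\rm pair}$ if also $M\eta^2\to\infty$.*

Now let $\mathcal C_{\rm norm}=\hat\tau\pm z\hat\sigma_{\rm pair}/\sqrt n$. Write $\delta_m=y_{m1}-y_{m2}$ and $K=\sum_m\delta_m^4\ge1/M$, so that $MK$ is the kurtosis of the pair differences. The next expansion is classical in form (Efron, 1969).

**Proposition 2.** *Suppose the effects are constant, Condition 1 holds with fixed $\kappa$, $L\to0$ and $N^2K\to\infty$. Then*
$$
\mathrm{pr}(\tau\in\mathcal C_{\rm norm})=1-\alpha+\phi(z)\Big\{\frac{z^3-3z}{6}K-\frac{z^3-z}{M}\Big\}+o(K).
$$

Under the same assumptions, both bootstrap intervals have coverage error $o(K)$. The refinement over the normal approximation is therefore real, but it appears beyond the order $n^{-1/2}$.

At the 95% level, the leading term makes the normal interval undercover for kurtosis below about 20 and overcover above it. For normal outcomes and $M=30$ the formula gives $0.941$, against the simulated $0.940$ in Table 4 of Yu, Zhu and Liu (2024).

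When a few pairs dominate, the difference is first-order. In the setting of Theorem 1(ii), the noncoverage of $\mathcal C_{\rm norm}$ tends to $\int_{|x|>z}f$. This is near $0$ with one dominant pair and near $1/16$ with five, at the 95% level. Both bootstrap intervals remain asymptotically exact.

## 6 Conclusion and future work

Under equal allocation, Fisher's interval is valid for the average effect to a much higher order than first-order theory shows, and without moment conditions.

The results have limits. The constants are not explicit, and Monte Carlo error is not included. Equal allocation is used in an essential way, so unequal allocation and rank-preserving imputation are not covered. With strata larger than pairs, $\mathcal C$ also responds to differences between stratum effects and can be longer than Neyman's interval at first order. Whether a studentized version keeps the rate $n^{-2}$ is a natural next question.

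## Supplementary Material

Write $|a|_p$ for the $\ell_p$ norm and $\langle\cdot,\cdot\rangle$ for the inner product of $\|\cdot\|$. Along a sequence of experiments, $c$ and $C$ are positive constants that do not depend on the index.

### S.1 Random matchings

The design is a mixture of paired designs (Bai, 2022). Draw a uniform perfect matching $\mathcal M$ within each stratum and independent signs $\epsilon_e$. For $e=\{i,j\}\in\mathcal M$ set $s_i=-s_j=\epsilon_e$. Then $\mathrm{pr}(e\in\mathcal M)=\pi_e$ and $s\cdot a=\sum_{e\in\mathcal M}\epsilon_ea_e$. We use the elementary bounds
$$
\tfrac12\sum_{e\in\mathcal M}a_e^2\le\|a\|^2\le2|a|_2^2,\qquad \Psi_{a+b}\ge\tfrac12\Psi_a-\Psi_b,\qquad \Psi_b(t)\le\min(t^2\|b\|^2,\,t|b|_1).\tag{S1}
$$
Also, $\Psi_a^{1/2}$ is $\|a\|$-Lipschitz in $t$, and $\|u\|\le\eta$. By Khintchine's inequality given $\mathcal M$, $E|s\cdot b|^k\le C_k\|b\|^k$.

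Say that $g$ has *degree $k$* if, given $\mathcal M$, it is a polynomial of degree at most $k$ in the signs.

**Lemma S1.** *Let $X=\sum_{e\in\mathcal M}b_e$ for fixed numbers $b_e$.*

*(a) If $0\le b_e\le1$ and $\theta\geq 0$, then $Ee^{-\theta X}\le\exp\{-(1-e^{-2\theta})EX/2\}$.*

*(b) $\operatorname{var}X\le4\sum_e\pi_eb_e^2$.*

*(c) If $g$ has degree $k$, then $|E(ge^{\mathrm it\,s\cdot a})|\le2^{k/2}\|g\|_{L^2}\,e^{-\Psi_a(t)/8}$.*

*(d) $Ee^{-\Psi_{y+u}(t)/8}\le e^{-\Psi_y(2t)/40}$.*

*Proof.* (a) We use a size-bias coupling, as in Ghosh and Goldstein (2011). Force $e=\{i,j\}$ into $\mathcal M$ by matching $i$ with $j$ and their former partners with each other. The result is uniform among matchings containing $e$, and $X$ grows by at most 2. So $m(\theta)=Ee^{-\theta X}$ satisfies
$$
-m'(\theta)=\sum_e\pi_eb_eE(e^{-\theta X}\mid e\in\mathcal M)\ge e^{-2\theta}m(\theta)EX .
$$
Integrating gives the claim.

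(b) In a stratum of size $2k$, two distinct edge indicators have covariance $-\pi_e^2$ if the edges meet and $2\pi_e^2/(2k-3)$ otherwise. Each row of the covariance matrix has absolute sum at most $\pi_e+6(k-1)\pi_e^2\le4\pi_e$.

(c) Take $b_e=\sin^2(ta_e)$. Given $\mathcal M$, the projection of $e^{\mathrm it\,s\cdot a}$ on polynomials of degree at most $k$ has squared norm
$$
\sum_{|I|\le k}\prod_{e\in I}b_e\prod_{e\notin I}(1-b_e)\le2^k\prod_e(1-b_e/2)\le2^ke^{-X/2}.
$$
Apply Cauchy–Schwarz, and then (a) with $\theta=1/2$.

(d) Finner's (1992) inequality concerns nonnegative functions $h_e$ of independent variables. It states that $E\prod h_e^{\lambda_e}\le\prod(Eh_e)^{\lambda_e}$ if, for each variable, the weights $\lambda_e$ of the functions that depend on it sum to at most one. Condition on $\mathcal M$, and take $\lambda_e=\pi_e/2$ and $h_e=\exp[-\sin^2\{t(y_e+u_e)\}/4]$. Since $u_e$ is symmetric and
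$$
\tfrac12\{\sin^2(A+B)+\sin^2(A-B)\}=\tfrac12(1-\cos2A\cos2B)\ge\tfrac14\sin^22A,
$$
we have $Eh_e\le\exp\{-\sin^2(2ty_e)/20\}$. ∎

**Lemma S2.** *If Condition 1 holds with fixed $\kappa$ and $N\to\infty$, and $S$ converges in law, then the limit has a smooth, everywhere positive density.*

*Proof.* By Lemma S1(c), the limiting characteristic function is $O(e^{-\kappa|t|/8})$. This gives a smooth density $f$.

Colour each edge of $\mathcal M$ by a fair coin. Given the matching and the colours, $S$ has law $\mu_1*\mu_2$, where each factor has second moment at most 2. Average the bound $|\cos x|\le e^{-\sin^2x/2}$ over the colours and apply Lemma S1(a) with $\theta=1/6$. This gives $E|\hat\mu_k(t)|\le e^{-\Psi_y(t)/8}$. So for some constant $B$, with probability at least $1/2$, both factors satisfy $\int_0^Ne^{\kappa t/16}|\hat\mu_k(t)|\,dt\le B$.

Let $\mathcal K$ be the set of laws with second moment at most 2 and $\int_0^\infty e^{\kappa t/16}|\hat\mu|\,dt\le B$. By Fatou's lemma, $\mathcal K$ is weakly compact and contains every weak limit of such factors. Each member has a real-analytic density, which is positive outside a discrete set. The convolution of two members therefore has an everywhere positive density, which is continuous in the two members and the point. On any bounded interval it is at least some $f_0>0$. For each open subinterval $I$ we get $\liminf\mathrm{pr}(S\in I)\ge f_0|I|/2$, so $f\ge f_0/2$ there. ∎

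### S.2 A local expansion of the coverage probability

Consider a sequence satisfying Condition 1 in which $N\to\infty$, $\eta\to0$, and $S$ converges to a law with density $f$. Only $\|y\|\to1$ is needed, rather than $\|y\|=1$.

Let $T_1\in[N,N^3]$ be such that the inequality in Condition 1 holds on $[0,2T_1]$. Put
$$
\bar\eta=\max(\eta,1/N),\qquad T_0=\bar\eta^{-1/2},\qquad r=T_1^{-1}+\bar\eta^5,\qquad \mathcal B=\{a:\|a-y\|\le\bar\eta^{1/3}\}.
$$
By (S1), eventually $\Psi_a(t)\ge\kappa t/4-1$ for all $a\in\mathcal B$ and $0\le t\le2T_0$.

**Step 1: smoothing.** Fix a smooth even function $\chi$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. For $g\ge0$ of degree four, define
$$
\rho_g(a,x)=\frac1{2\pi}\int\chi(t/T_0)E(ge^{\mathrm it\,s\cdot a})e^{-\mathrm itx}\,dt,\qquad G_g(a,x)=\int_x^\infty\rho_g(a,x')\,dx'.
$$
Omit the subscript when $g=1$. By symmetry, $G(a,x)=\frac12-\int_0^x\rho(a,x')\,dx'$.

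Differentiating in $a$ along $b$ inserts a factor $\mathrm it\,s\cdot b$. So by Lemma S1(c), the derivatives of $G$ up to order three are bounded with respect to $\|\cdot\|$, for $a\in\mathcal B$ and bounded $x$. Likewise $|\rho_g|\le C\|g\|_{L^2}$.

We use Esseen's inequality (Petrov, 1975, Chapter V). Let $F$ be nondecreasing, and let $H$ be differentiable, of bounded variation and with the same limits at $\pm\infty$. With hats denoting Fourier–Stieltjes transforms,
$$
\sup|F-H|\le C\int_{-T}^T\frac{|\hat F-\hat H|}{|t|}\,dt+\frac{C\sup|H'|}{T}.
$$
For $a\in\mathcal B$ this gives
$$
\sup_x|E(g;\,s\cdot a>x)-G_g(a,x)|\le C\|g\|_{L^2}R(a),\qquad R(a)=\frac1{T_1}+\int_{T_0}^{T_1}e^{-\Psi_a(t)/8}\frac{dt}t,\tag{S2}
$$
and the same bound holds with $\ge$ in place of $>$.

Call $a\in\mathcal B$ *regular* if $\Psi_a(t)\ge c\min(t,N)-C$ on $[0,T_1]$. Then the integral in $R(a)$ is $O(\bar\eta^{10})$, so $R(a)=O(r)$. For the random vector $y+u$, Lemma S1(d) and Markov's inequality give $R(y+u)\le r$ outside an event of probability $O(r)$.

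If $a$ is regular and $h$ has degree two with $Eh^4\le\xi^4$, then
$$
\sup_x\mathrm{pr}(|s\cdot a-x|\le|h|)\le C(\xi+r).\tag{S3}
$$
Indeed, the probability is at most
$$
\mathrm{pr}(|s\cdot a-x|\le\xi)+\sum_{j\ge0}4^{-j}E(h^2/\xi^2;\ |s\cdot a-x|\le2^{j+1}\xi),
$$
and (S2) bounds the $j$th expectation by $C(2^j\xi+r)$.

**Step 2: the critical value.** By dominated convergence, $\rho(y,\cdot)$ and its derivative converge uniformly to $f$ and $f'$. By Lemma S2, $f(x_\alpha)>0$. Hence $G(a,q)=\alpha/2$ has a unique solution $q(a)$ near $x_\alpha$ for $a\in\mathcal B$, and the first three derivatives of $q$ are bounded.

Put $x_0=q(y)$, $d=\nabla q(y)$, $v_i=d_iw_i$ and $Q(s)=\frac12D^2q(y)[u,u]$. Then
$$
q(y+u)=x_0+s\cdot v+Q(s)+O(\eta^3),\qquad |Q|\le C\eta^2,\qquad Q(-s)=Q(s).\tag{S4}
$$
Since $|d|_2\le C$, we have $|v|_1\le C\eta$ and $\|v\|\le|d|_\infty\eta$.

**Step 3: the two tails.** Suppose $R(y+u)\le r$. By (1) and (S2), $p_\pm(\tau)\le\alpha/2$ holds if $\pm S>q(y+u)+Cr$ and fails if $\pm S\le q(y+u)-Cr$. In the lower tail, replace $s$ by $-s$, which preserves the design and $Q$. Define
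$$
\Pi(\gamma)=\sum_\pm\mathrm{pr}\{s\cdot(y\mp v)>x_0+Q(s)+\gamma\}.
$$
The two rejection events are disjoint. With $\gamma=C(r+\eta^3)$, we obtain
$$
\Pi(\gamma)-Cr\le\mathrm{pr}(\tau\notin\mathcal C)\le\Pi(-\gamma)+Cr.\tag{S5}
$$
The terms linear in $v$ cancel between the tails:
$$
G(y-v,x_0)+G(y+v,x_0)=\alpha+O(\|v\|^2).\tag{S6}
$$

**Step 4: the choice of $T_1$.** Except in Section S.5, take $T_1=\theta N/\bar\eta$ for a small constant $\theta$. For $t\le T_1$, (S1) gives $\Psi_v(t)\le Ct\eta\le\kappa\min(t,N)/4$. So $y\pm v$ are regular, and
$$
r\le C(\eta/N+N^{-2})+\bar\eta^5.\tag{S7}
$$

In paired experiments we use pair coordinates. There $\|\cdot\|$ is the Euclidean norm, $y$ becomes $\delta$, and $u$ becomes $(\epsilon_m\omega_m)_m$. Here $\omega_m=w_{m1}+w_{m2}$, so that $\sum\omega_m=0$ and $\|\omega\|=\eta$. Also $v_m=d_m\omega_m$.

### S.3 Proof of Theorem 1

(i) Suppose the claim fails. Then there is a sequence whose $j$th coverage error exceeds $j(\eta^2+N^{-2})$. This forces $\eta\to0$ and $N\to\infty$, and $S$ converges in law along a subsequence.

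Replace $Q$ by $\pm C\eta^2$ in (S5), and apply (S2) and (S6). The error is $O(\eta^2+r)$. By (S7) this is $O(\eta^2+N^{-2})$, a contradiction.

(ii) Differentiating $G\{a,q(a)\}=\alpha/2$ twice gives, at $(\delta,x_0)$,
$$
2\rho\,Q=G_{aa}[u,u]+2G_{ax}[u]\,(d\cdot u)+G_{xx}(d\cdot u)^2 .
$$
Because $\epsilon_m^2=1$, each diagonal entry $G_{mm}$ of $G_{aa}$ equals $G_{xx}=-\rho_x$.

For the other entries, apply Lemma S1(c) to $g=\sum_{m\ne m'}H_{mm'}\epsilon_m\epsilon_{m'}$ with $H$ symmetric. This gives $|\sum_{m\ne m'} H_{mm'}G_{mm'}|\le C(\sum H_{mm'}^2)^{1/2}$, and hence $\sum_{m\ne m'}G_{mm'}^2\le C$. The linear forms $G_{ax}[u]$ and $d\cdot u$ have standard deviation $O(|\omega|_\infty)$.

It follows that $Q=-\rho_x\eta^2/(2\rho)+h$, where $h$ has degree two and $\|h\|_{L^2}=O(|\omega|_\infty^2)$. Hypercontractivity gives the same bound in $L^4$.

By assumption, $|\omega|_\infty^2$, $\|v\|^2$ and $r$ are all $o(\eta^2)$. Remove $h$ from (S5) using (S3), and then apply (S2) and (S6). The result is $\alpha+\rho_x\eta^2+o(\eta^2)$, and $\rho_x\to f'(x_\alpha)$. ∎

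### S.4 Proof of Theorem 2

Suppose the claim fails. Then there is a sequence whose $j$th member has $L\le1/j$ and
$$
\mathrm{pr}(\tau\notin\mathcal C)>\alpha-j^{-1}\min(\eta^2,1)+jN^{-2}.
$$
This forces $N\to\infty$. Along a subsequence, either $\eta\to0$ or $\eta\ge\eta_0>0$.

By Lemma S1(b), $\sum_{e\in\mathcal M}y_e^2\to1$ in probability. Hence $S$ is asymptotically standard normal, even conditionally on $\mathcal M$.

Let $\Omega=\eta^{-2}\sum_{\{i,j\}\in\mathcal M}(w_i+w_j)^2$, with $\Omega=1$ if $\eta=0$. Then $\Omega\le1$. By (S1), $\|u\|^2\ge\eta^2\Omega/2$. A stratum of size $k\ge4$ contributes
$$
\frac{(k-2)\sum w_i^2+(\sum w_i)^2}{k-1}\ge\frac23\sum w_i^2
$$
to $\eta^2E\Omega$, and a pair contributes $2\sum w_i^2$. So $E\Omega\ge1/3$. The event $A=\{\Omega\ge1/6\}$ depends only on $\mathcal M$ and has probability at least $1/5$.

**Case 1: $\eta\to0$.** We first find the derivatives of $q$. Fix $t$, and let $\|b\|\le1$. Given $\mathcal M$, the characteristic function of $s\cdot(y+\lambda b)$ is $\prod_{e\in\mathcal M}\cos t(y_e+\lambda b_e)$. At $\lambda=0$, its logarithm and the first two derivatives of its logarithm are, up to $O(L^2)$,
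$$
-\tfrac12t^2\sum y_e^2,\qquad -t^2\sum y_eb_e,\qquad -t^2\sum b_e^2 .
$$
The three sums are bounded, with means $1$, $\langle y,b\rangle$ and $\|b\|^2$. The first two have variance $O(L^2)$ by Lemma S1(b). The third enters the second derivative of the product linearly.

Average over $\mathcal M$ and use dominated convergence in $t$. The derivatives of $G$ up to order two, at $a=y$, then differ by $o(1)$ from those of $1-\Phi(x/\|a\|)$. Implicit differentiation gives, uniformly in $b$,
$$
Dq(y)[b]=z\langle y,b\rangle+o(\|b\|),\qquad D^2q(y)[b,b]=z\{\|b\|^2-\langle y,b\rangle^2\}+o(\|b\|^2).
$$
The first formula gives $|d|_\infty\to0$, so $\|v\|=o(\eta)$. The second gives
$$
Q\ge\frac{z\eta^2}{24}1_A-h-o(\eta^2),\qquad h=\frac z2\langle y,u\rangle^2 .
$$
Here $\langle y,u\rangle=s\cdot b$ for a fixed vector with $|b|_2\le2L\eta$. By (S3), deleting $h$ from this bound changes the probabilities in (S5) by $O(L^2\eta^2+r)$.

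Now apply (S2) with $g=1$ and $g=1_A$. Conditional normality gives $\rho_{1_A}(a,x)=\mathrm{pr}(A)\phi(z)+o(1)$ for $a\in\mathcal B$ and $x\to z$. Therefore
$$
\Pi(-\gamma)\le\sum_\pm G(y\mp v,x_0)-\frac{z\phi(z)}{60}\eta^2+o(\eta^2)+O(r).
$$
By (S5)–(S7) and the inequality $\eta/N\le\varepsilon\eta^2+N^{-2}/\varepsilon$, we get $\mathrm{pr}(\tau\notin\mathcal C)\le\alpha-c\eta^2+CN^{-2}$. This is a contradiction.

**Case 2: $\eta\ge\eta_0$.** Let $\mathcal M^*$ be the matching behind $s^*$. Put $V=\sum_{e\in\mathcal M^*}u_e^2$ and $J=\{e\in\mathcal M^*:|u_e|>L^{1/2}\}$.

Given both matchings, each term of $\sum_{\mathcal M^*\setminus J}y_eu_e$ is odd in the signs of $s$ and shares a sign with at most two other terms. The sum therefore has mean zero and variance at most $6L$. With probability tending to one, this sum is $o(1)$ and $\sum_{\mathcal M^*}y_e^2=1+o(1)$.

Work on that event. Let $x$ range over a small neighbourhood of $z$ on which $2\Phi(x)-1$ stays above $1/2$. Fix a large constant $B$, and consider
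$$
P=\mathrm{pr}^*\{|s^*\cdot(y+u)|\le x\mid\mathcal M^*\}.
$$

Suppose first that $V\le B^2$. Then $|J|\le B^2/L$, so $\sum_Jy_e^2\to0$. The weights outside $J$ tend to zero, so the Berry–Esseen theorem applies to them. The conditional law of $s^*\cdot(y+u)$ is thus within $o(1)$, in Kolmogorov distance, of the law of $\zeta+W$. Here $\zeta$ is standard normal. The variable $W$ is independent of $\zeta$, and is the sum of $\sum_J\epsilon_e^*u_e$ and an independent centred normal variable of variance $\sum_{\mathcal M^*\setminus J}u_e^2$.

We have $EW^2=V$ and $EW^4\le3V^2$. Also $\mathrm{pr}(|\zeta+b|\le x)\le2\Phi(x)-1-c\min(b^2,1)$ for all real $b$. The Paley–Zygmund inequality now gives
$$
P\le2\Phi(x)-1-c\min(V,1)+o(1).
$$

Suppose next that $V>B^2$. If some $|y_e+u_e|>x$, flipping that sign shows that $P\le1/2$. Otherwise the Berry–Esseen theorem gives $P\le Cx/(B-2)\le1/2$. So the last display holds in this case too, after reducing $c$.

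Since $V\le2\|u\|^2$ and $E^*V=\|u\|^2$, we have $E^*\min(V,1)\ge\min(\|u\|^2,1/2)$. Averaging over $\mathcal M^*$ yields
$$
\mathrm{pr}^*\{|s^*\cdot(y+u)|>x\}\ge2\{1-\Phi(x)\}+c1_A-o_P(1).\tag{S8}
$$
Outside an event of vanishing probability, noncoverage therefore requires $|S|>z-o(1)$, and on $A$ it requires $|S|>z+c'$. Conditional normality gives $\limsup\mathrm{pr}(\tau\notin\mathcal C)<\alpha$, again a contradiction. ∎

### S.5 Proof of Theorem 3

Take $M=2k$ pairs. Any $(\delta,\omega)$ with $\sum\omega_m=0$ is realized by giving the two units of pair $m$ the outcome midpoints $\pm\delta_m/2$ and the effect $\omega_m$.

Let $h=\theta M^{-2}$ for a small constant $\theta$. Put $J=\lceil(7k/3)^{-1/2}/h\rceil$ and $\lambda=Jh$. For $m\le k$, draw independently $\ell_m$ uniform on $\{Jh,(J+1)h,\dots,(2J-1)h\}$ and $v_m$ uniform on $[0,h]$. For $m>k$, set $\ell_m=v_m=0$. Let $\delta=\ell+v$, so that $\|\delta\|\to1$ in probability.

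We claim that, with probability tending to one,
$$
\Psi_a(t)\ge\kappa\min(t,n)-1
$$
for $a\in\{\delta,\delta+v\}$ and $t\le n^3$, and also for $a=\ell$ and $t\le\pi/(2h)$. Here $\kappa$ is an absolute constant.

For $t\le1/\lambda$, we have $\Psi_a(t)\ge ct^2$ deterministically. For larger $t$ and $m\le k$, the value of $|Ee^{2\mathrm ita_m}|$ in the three cases is
$$
\frac{|\sin t\lambda|}{t\lambda},\qquad \frac{|\sin t\lambda\,\cos th|}{t\lambda},\qquad \frac{|\sin t\lambda|}{J\sin th}.
$$
Each is at most $0.9$ in the stated range. Hoeffding's inequality at integer $t$, a union bound and the Lipschitz property prove the claim. Fix such a realization. Changing one coordinate later only requires halving $\kappa$.

Define $G$ and $q$ with $T_0=n^{1/2}$. We have
$$
\partial_m\prod_j\cos ta_j=-t\sin(ta_m)\prod_{j\ne m}\cos ta_j .
$$
Dominated convergence then gives $d_m=\{z+o(1)\}\delta_m$ uniformly in $m$. Let $v_1$ run over $[0,BhM^{1/2}]$, for a large constant $B$. The formula for $d_m$ holds along this path, so $x_0=q(\delta)$ increases continuously by at least $2h$. Choose $v_1$ so that $x_0+h/8$ lies in $\sum\ell_m+2h\mathbb Z$, the lattice that supports $\epsilon\cdot\ell$.

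For $m\le k$, set $\omega_m=v_m/d_m$ and $\omega_{k+m}=-\omega_m$. Since $d_{k+m}=0$, the vector $v$ is the one in (S4). Moreover $\eta^2\le Ch^2M^2=C\theta h$. For small $\theta$ this gives $\bar\eta=1/n$, in agreement with the choice of $T_0$.

Take $T_1=n^3/2$. Then $r=o(h)$, and $|Q|+\gamma<h/8$ for small $\theta$. By (S5),
$$
\mathrm{pr}(\tau\notin\mathcal C)\ge\mathrm{pr}(\epsilon\cdot\ell\ge x_0+h/8)+\mathrm{pr}\{\epsilon\cdot(\delta+v)\ge x_0+h/8\}-o(h).
$$
The vector $\delta+v$ is regular, so the second term is $G(\delta+v,x_0+h/8)+o(h)$.

For the first term, note that $x=x_0-7h/8$ is midway between two lattice points. The identity $\int_0^{\pi/2}\sin\{(2j+1)t\}/\sin t\,dt=\pi/2$, valid for integers $j\ge0$, gives
$$
\mathrm{pr}(\epsilon\cdot\ell>x)=\frac12-\frac1\pi\int_0^{\pi/(2h)}\Big(\prod_m\cos t\ell_m\Big)\frac{h\sin tx}{\sin th}\,dt=G(\ell,x)+o(h).
$$
The last step uses $h/\sin th=1/t+O(h^2t)$ and the lower bound on $\Psi_\ell$.

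Finally, $\ell=\delta-v$ and $\|v\|^2=O(h^2M)=o(h)$. By (S6), the two terms sum to
$$
\alpha+(7/8-1/8)\phi(z)h+o(h).\qquad∎
$$

### S.6 Proof of Theorem 4

Put $a=\delta+u$ and $b=a-(S/M)\epsilon$, so that $\|b\|^2=\|a\|^2-S^2/M$. The observed and bootstrap $t$-statistics are the same increasing function of $S/\|a\|$ and $\epsilon^*\cdot b/\|b\|$, respectively. Let $q^*(b)$ be the upper $\alpha/2$ point of $\epsilon^*\cdot b$. Up to ties, which do not affect the bounds below, noncoverage means
$$
|S|>q^*(b)\,\|a\|/\|b\| .
$$
In Case 2 of Section S.4, this implies $|S|\ge q^*(b)$. Since $\|b-a\|\to0$ in probability, (S8) holds for $b$, and that argument is unchanged.

Now take the setting of Section S.2. By Chebyshev's inequality, both intervals miss $\tau$ when $|S|$ exceeds a constant $B$. So assume $|S|\le B$. Condition 1 implies $\kappa N\le M+1$, and hence $b\in\mathcal B$.

We first control $R(b)$. With $D_m=\epsilon_m\delta_m+\omega_m$,
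$$
\Psi_b(t)\ge\tfrac12\sum_j\sin^2t(D_{2j-1}-D_{2j}).
$$
The summands are independent, with means at least $(\sin^22t\delta_{2j-1}+\sin^22t\delta_{2j})/4$. Hence $Ee^{-\Psi_b(t)/8}\le Ce^{-c\Psi_\delta(2t)}$. As in Step 1, $q^*(b)=q(b)+O(r)$ outside an event of probability $O(r)$.

Next define $H(a')=q(a')-z\|a'\|$ for $a'\in\mathcal B$, and let $\lambda=|a'|_\infty$. For $|t|\le1/\lambda$, the function $\sum_m(\log\cos ta'_m+t^2a_m'^2/2)$ is nonpositive. It and its first two derivatives in $a'$ are $O(\lambda^2t^4)$. By Lemma S1(c), frequencies above $\min(1/\lambda,T_0)$ contribute $O(\lambda^2+r)$ to $G$ and its derivatives.

So $G$ agrees with $1-\Phi(x/\|a'\|)$ to within $O(\lambda^2+r)$, together with its derivatives up to order two. Implicit differentiation shows that $H$, $DH$ and $D^2H$ are $O(\lambda^2+r)$. When $\lambda$ is bounded below, this is immediate from Step 2. On the segments joining $\delta$, $a$ and $b$, the bound is $O(\Lambda)$, where $\Lambda=L^2+\eta^2+r$.

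Let $W=\nabla H(\delta)\cdot\epsilon$, so that $\|W\|_{L^4}=O(\Lambda)$. We have $\|a\|/\|b\|=1+O(1/M)$ and $\nabla H(a)\cdot\epsilon=W+O(\Lambda\eta M^{1/2})$. Taylor's formula gives
$$
q^*(b)\frac{\|a\|}{\|b\|}=q(a)+O\Big(\frac{|W|+\Lambda}M+\frac{\Lambda\eta}{M^{1/2}}+r\Big).
$$
Thus (S5) holds for $\mathcal C_{\rm pair}$ with this remainder added to $\gamma$. By (S3), the bounds in Sections S.3 and S.4 change by
$$
O(L^2/M+L^2\eta M^{-1/2}+r)+o(\eta^2).
$$
Since $L^2\eta M^{-1/2}\le L^2\eta^2+L^2/M$, the analogues of Theorems 1(i) and 2 follow. If $M\eta^2\to\infty$, the change is $o(\eta^2)+O(r)$, which gives Theorem 1(ii). ∎

### S.7 Proofs of the propositions

*Proposition 1.* We use standard facts about domains of attraction (Feller, 1971, Chapter XVII):

- $1-|Ee^{\mathrm it\xi}|^2$ varies regularly at zero with index $\beta$, and is of order $1/n$ at $t=1/a_n$;
- $\sum(\xi_i-E\xi)^2=O_P(a_n^2)$;
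- if $\beta=2$, then $\max|\xi_i-E\xi|=o_P(a_n)$.

Let $U(t)=\Psi_\xi(t/a_n)$. Potter's bounds for $t$ below a small multiple of $a_n$, and the Cramér condition above it, give
$$
EU(t)=\tfrac n4\big(1-|Ee^{2\mathrm it\xi/a_n}|^2\big)\ge c\min(t,n),\qquad t\ge1 .
$$
The variable $U(t)$ is an average, over matchings, of sums of independent variables in $[0,1]$. Jensen's inequality gives $Ee^{-U}\le e^{-EU/2}$, and hence $\mathrm{pr}(U\le EU/4)\le e^{-EU/4}$.

Take a union bound over the integers in $[t_0,n^3]$, with $t_0$ large, and intersect with the event $\|\xi\|\le Ba_n$. On that event $U^{1/2}$ is $B$-Lipschitz. With probability at least $1-\varepsilon$, we get $U(t)\ge c'\min(t,n)$ on $[t_1,n^3]$ for a constant $t_1$.

Since $U(t_1)\le t_1^2\|\xi\|^2/a_n^2$, the quantity $\|\xi\|=\sigma\sqrt n/2$ is of exact order $a_n$. Finally, $\Psi_y(t)=U(ta_n/\|\xi\|)$ and $L\le2\max|\xi_i-E\xi|/\|\xi\|$. Both claims follow by taking $\kappa$ small. ∎

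*Proposition 2.* Coverage is equivalent to
$$
|S|\le z\{M/(M-1+z^2)\}^{1/2}=z-(z^3-z)/(2M)+O(M^{-2}).
$$
For $|t|\le1/(2L)$,
$$
\prod_m\cos t\delta_m=e^{-t^2/2}\{1-Kt^4/12+o(K)(1+t^8)\}.
$$
Higher frequencies contribute $O(e^{-c/L}+r)$, which is $o(K)$ because $K\ge L^4$ and $r=O(N^{-2})$. By (S2),
$$
\mathrm{pr}(S\le x)=\Phi(x)+K\phi(x)(x^3-3x)/12+o(K).
$$
Substituting the threshold completes the proof. ∎
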